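# Selective Sampling Without the Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** In selective sampling for best-arm identification, a learner watches an i.i.d. stream of measurement vectors and pays for those it wants labeled. Camilleri, Xiong, Fazel, Jain and Jamieson found the curve along which stopping time can be exchanged for labels. We ask when any exchange is needed. When can one learner be nearly as fast as if it labeled everything, and nearly as frugal as if it chose its measurements freely? We show that the price of doing both is, within a factor of two, the square of a constant that measures how well linear maps can be clipped inside the linear model. The price is at most 2 for binary classification. For trigonometric regression of degree $n$ on a doubling stream, it is bounded exactly when the log-density of the stream, seen at resolution $1/n$, has bounded mean oscillation. We also find the price of the worst stream on any finite measurement set, and the largest possible gap between two-arm and many-arm problems.

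## 1 Introduction

We study the selective sampling problem of Camilleri et al. [1]. Vectors $x_1,x_2,\dots\in\mathbb R^d$ arrive i.i.d. from a distribution $\nu$. As each one passes, the learner may buy a noisy observation of $\langle x_t,\theta_*\rangle$. It must eventually name the arm $z\in\mathcal Z$ that maximizes $\langle z,\theta_*\rangle$. Its two costs are the stopping time $\mathcal U$ and the number of labels $\mathcal L$.

Each cost has its own benchmark. The fastest learner labels everything. The most frugal one waits for the points of an optimal pool-based design. The results of [1] describe, through a convex program, a curve joining these two extremes. They do not say whether the curve passes close to the *corner* where both benchmarks are met. If it does, there is no operating point to choose.

As an example, a laboratory fits a polynomial of degree $n$ to specimens whose dose is uniform on an interval. It wants to know whether the response at the highest dose is positive. Assaying every specimen uses $(n+1)^2$ times as many assays as the best design, and that design uses only a dose that never arrives. One might expect any compromise to lose a factor that grows with $n$. We show that a constant factor suffices, for this question and for every other best-arm question about the curve.

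Our contributions are the following.

- We define the *price* $\kappa(\nu)$ of meeting both benchmarks, and characterize it within a factor of two for every stream. An algorithm with no trade-off parameter attains it, up to the noise and logarithmic factors already present in [1].
- We compute the largest price of a stream on a given finite measurement set, within an additive 1. It is at most 2 for classification, so the pool-based label complexity is available at twice the passive sample size.
- We show that two-arm problems determine the price up to a factor $O(\min\{d,\log|\mathcal X|\})$, and that this is sharp.
- For trigonometric regression, we determine which doubling streams have bounded price. They include all streams with an $A_\infty$ density, while some others have a price polynomial in the degree.

### 1.1 Related Work

**Selective sampling and experimental design.** The two benchmarks come from [1] and from the pool-based theory [2, 3]. For classification at the passive sample size, [1] bounds the labels by the disagreement coefficient. It notes that the pool-based complexity is reached when the stream is long enough. Differences between streams, bounded pools and unlimited pools in other models are studied in [4, 5, 6]. Designs dominated by a given measure go back to Wynn [7]; see [8] for an online version. We know of no earlier study of when the two benchmarks can be met together.

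**Interpolation of subspaces.** Our clipping property is a vector-valued form of *K-closedness* in $(L^2,L^\infty)$, and Theorem 1 adapts Pisier's duality for that notion [9] to designs. For weighted Hardy spaces, K-closedness is governed by the bounded mean oscillation (BMO) of the log-weight [10, 11]. We borrow the use of majorants and analytic cut-off functions from that theory.

Kislyakov and Zlotnikov [12] prove K-closedness for a class of spaces containing the polynomials of bounded degree, under Lebesgue measure and certain weights. Moyart [13] treats operator-valued band-limited functions. To our knowledge, our two-sided estimate for each degree and every doubling measure, possibly singular, is new. The averaged weight that we use is due to Mastroianni and Totik [14].

**Other tools.** Theorem 2 uses the classical bound on weighted least squares that is uniform in the weights [15, 16]. Theorem 3 adapts two ideas from Lipschitz extension: Gaussian averaging [17] and Euclidean sections of $\ell_1$ [18].

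## 2 The Price of Being Fast and Frugal

Let $\mathcal X\subset\mathbb R^d$ be compact and spanning, let $\nu$ be a known distribution with support $\mathcal X$, and let $\mathcal Z\subset\mathbb R^d$ be finite with a unique best arm $z_*$. At each time $t$:

1. The learner sees $x_t\sim\nu$.
2. It may buy a label with mean $\langle x_t,\theta_*\rangle$.
3. It may stop and name an arm.

### 2.1 Optimal design

For a finite measure $\mu$ on $\mathcal X$, put $A(\mu)=\int xx^\top d\mu$. Let $\|y\|^2_{A^{-1}}$ be the least $c$ such that $\langle y,\theta\rangle^2\le c\,\theta^\top A\theta$ for all $\theta$, and $\infty$ if there is none. A *target set* is a finite nonempty set $\mathcal Y\subset\mathbb R^d\setminus\{0\}$, and
$$\rho_{\mathcal Y}(\mu)=\max_{y\in\mathcal Y}\|y\|^2_{A(\mu)^{-1}}.$$
The instance $(\mathcal Z,\theta_*)$ has target set $\{(z_*-z)/\langle z_*-z,\theta_*\rangle:z\ne z_*\}$. The two benchmarks are
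$$U_*=\rho_{\mathcal Y}(\nu),\qquad L_*=\min_{\lambda\in\triangle_{\mathcal X}}\rho_{\mathcal Y}(\lambda),$$
where $\triangle_{\mathcal X}$ is the set of probability measures on $\mathcal X$.

Labeling $x$ with probability $P(x)$ for $U$ steps produces the design $\mu=UP\nu$. The designs available with time $U$ and $L$ labels are therefore
$$\mathcal M(U,L)=\{\mu:\ 0\le\mu\le U\nu,\ \mu(\mathcal X)\le L\}.$$
Call $(U,L)$ *feasible* if $\rho_{\mathcal Y}(\mu)\le1$ for some $\mu\in\mathcal M(U,L)$. The boundary of the feasible region is the trade-off curve of [1].

**Definition 1.** The *price* $\kappa(\nu,\mathcal Y)\ge1$ is the least $c$ for which $(cU_*,cL_*)$ is feasible. Let $\kappa(\nu)$ be its supremum over all target sets, and $\kappa_2(\nu)$ its supremum over singletons.

Singletons are exactly the target sets of two-arm instances. Restricting $\kappa(\nu)$ to target sets of instances changes it by a factor of at most 16 (Appendix A.3).

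No algorithm avoids the price. Under standard Gaussian noise, [1, Theorem 1 and Appendix A] shows that $(\mathbb E\,\mathcal U,\mathbb E\,\mathcal L)/\log(1/2.4\delta)$ is feasible for any algorithm that is correct with probability $1-\delta$ for all $\theta_*$, where $\delta<1/2.4$. Hence
$$\max\Big\{\frac{\mathbb E\,\mathcal U}{U_*},\frac{\mathbb E\,\mathcal L}{L_*}\Big\}\ge\kappa(\nu,\mathcal Y)\log\frac1{2.4\delta}.\tag{1}$$

### 2.2 Main results

Write $|\cdot|$ for the Euclidean norm. For functions on $\mathcal X$, write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

The optimal rule of [1] labels the points outside an ellipsoid $\{|F(x)|\le1\}$, where $F$ is linear. Clipping $F$ to $F/\max\{1,|F|\}$ changes it only outside this ellipsoid, but destroys linearity. The price depends on whether a linear map can do the same job.

**Definition 2.** The stream $\nu$ *clips with constants* $(a,b)$ if, for every $m$ and every linear $F:\mathbb R^d\to\mathbb R^m$, some linear $G:\mathbb R^d\to\mathbb R^m$ satisfies
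$$\|F-G\|_\nu\le a\,\|(|F|-1)_+\|_\nu,\qquad\|G\|_\infty\le b.$$
Let $\operatorname{clip}(\nu)$ be the least $c$ such that $\nu$ clips with constants $(c,c)$. Define $\operatorname{clip}_1(\nu)$ in the same way with $m=1$.

**Theorem 1 (Characterization).** *For every stream $\nu$,*

- $\frac12\operatorname{clip}(\nu)^2\le\kappa(\nu)\le2\operatorname{clip}(\nu)^2$, *and*
- $\frac12\operatorname{clip}_1(\nu)^2\le\kappa_2(\nu)\le2\operatorname{clip}_1(\nu)^2$.

The first upper bound follows from a statement about all directions at once, which therefore applies to other design criteria as well.

**Proposition 1.** *Suppose $\nu$ clips with constants $(a,b)$. For all $U,L>0$ and $\lambda\in\triangle_{\mathcal X}$, some $\mu\in\mathcal M(U,L)$ satisfies*
$$\|y\|^2_{A(\mu)^{-1}}\le\frac{a^2}U\|y\|^2_{A(\nu)^{-1}}+\frac{b^2}L\|y\|^2_{A(\lambda)^{-1}}\qquad\text{for all }y\in\mathbb R^d.$$
*In particular, $\kappa(\nu)\le a^2+b^2$.*

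The price can be large for very regular streams. Let $\nu$ be uniform on the unit sphere and $\mathcal Y=\{e_1\}$, so that $U_*=d$ and $L_*=1$. If $\mu\in\mathcal M(cd,c)$ has $\rho_{\mathcal Y}(\mu)\le1$, the spherical cap bound gives
$$1\le\int x_1^2\,d\mu\le cs^2+2cd\,e^{-ds^2/2}\qquad\text{for every }s\ge0.$$
Taking $s^2=4\log(d)/d$ shows that $\kappa_2(\nu)\ge d/(4\log d+2)$.

We next fix the measurement set and let the stream vary. For finite $\mathcal X$, let $\chi(\mathcal X)$ be the largest $\ell_1$ norm of the coordinates of a point of $\mathcal X$ in a basis drawn from $\mathcal X$.

**Theorem 2 (Worst stream).** *For every finite $\mathcal X$, with suprema over streams of support $\mathcal X$,*
$$\chi(\mathcal X)^2\le\sup_\nu\kappa_2(\nu)\le\sup_\nu\kappa(\nu)\le\chi(\mathcal X)^2+1.$$

For instance, take pairwise comparisons $e_i-e_j$ along the edges of a connected graph, viewed in their span. The bases are the spanning trees. So $\chi=1$ for a tree, and otherwise $\chi+1$ is the length of the longest cycle.

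The next result says how well two-arm problems predict the general price.

**Theorem 3 (Two arms against many).**

- *Every stream satisfies $\kappa(\nu)\le16\,\kappa_2(\nu)\min\{d,\log(2|\mathcal X|)\}$.*
- *For every even $d$ there is a stream with $|\mathcal X|\le d3^d$ and $\kappa_2(\nu)\le98$ on which an instance with $d/2+1$ arms has price at least $cd$. Here $c>0$ is an absolute constant.*

### 2.3 Selective Sampling Algorithm

The algorithm is the elimination scheme of [1], except that each round picks its own operating point. Assume, as in [1], known bounds $|\langle x,\theta_*\rangle|\le B$ on $\mathcal X$ and $\sigma^2$ on the noise variance. Scale $\mathcal Z$ so that all gaps are at most 2, and let $\Delta$ be the smallest nonzero gap.

**Algorithm 1.** Set $\mathcal Z_1=\mathcal Z$. For $\ell=1,2,\dots$, until one arm remains:

1. Put $\mathcal Y_\ell=\{2^\ell(z-z'):z\ne z'\in\mathcal Z_\ell\}$ and $\xi_\ell=\log(8\ell^2|\mathcal Z|^2/\delta)$.
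2. Find a design $\mu_\ell$ that attains $\kappa(\nu,\mathcal Y_\ell)$. Put $U_\ell=\kappa(\nu,\mathcal Y_\ell)\rho_{\mathcal Y_\ell}(\nu)$ and $P_\ell=d\mu_\ell/d(U_\ell\nu)$.
3. Watch $\lceil(16(B^2+\sigma^2)U_\ell+4)\xi_\ell\rceil$ points, and label each $x$ with probability $P_\ell(x)$.
4. Compute the robust estimator $\hat\theta_\ell$ of [1, Proposition 1] from this round. Remove each $z$ with $\langle z'-z,\hat\theta_\ell\rangle>2^{-\ell}$ for some $z'\in\mathcal Z_\ell$.

**Theorem 4 (Upper bound).** *Let $\bar\ell=\lceil\log_2(4/\Delta)\rceil$ and $\beta=(B^2+\sigma^2)\log(\bar\ell|\mathcal Z|/\delta)$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, Algorithm 1 returns $z_*$ with*
$$\mathcal U\le C\bar\ell\beta\,\kappa(\nu)\,U_*\qquad\text{and}\qquad\mathcal L\le C\bar\ell\beta\,\kappa(\nu)\,L_*.$$

## 3 Binary Classification

In [1, Section 3], agnostic classification on a finite domain is reduced to best-arm identification with the standard basis as $\mathcal X$. Risk may be measured under a distribution $\pi$ different from $\nu$. The complexity $\rho_\pi(\lambda,\epsilon)$ of reaching excess risk $\epsilon$ equals $\rho_{\mathcal Y}(\lambda)$ for a suitable target set. Since $\chi=1$, Theorem 2 makes $(2U_*,2L_*)$ feasible. Inserting this in [1, Theorem 3], with its confidence term $\beta_\delta$, gives the following.

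**Corollary 1.** *For every finite hypothesis class, regression function, $\nu$ and $\pi$, the algorithm of [1] with $\tau=2\rho_\pi(\nu,\epsilon)\beta_\delta$ returns, with probability at least $1-\delta$, a classifier of excess risk at most $\epsilon$ using*

- $\mathcal U\le2\log_2(4/\epsilon)\,\rho_\pi(\nu,\epsilon)\,\beta_\delta$ *unlabeled examples, and*
- $\mathcal L\le6\log_2(4/\epsilon)\min_{\lambda\in\triangle_{\mathcal X}}\rho_\pi(\lambda,\epsilon)\,\beta_\delta$ *labels.*

The minimum is unconstrained: it is the pool-based quantity $\rho^*$ of [3]. It can be $O(1)$ on $N$ points when the disagreement coefficient is $\Omega(\sqrt N)$ [3].

In this case the design is explicit. All the matrices are diagonal and $1/\min\{p,q\}\le1/p+1/q$, so $\mu=\min\{U\nu,L\lambda\}$ satisfies Proposition 1 with $a=b=1$.

The factor 2 is sharp for the standard basis. Take $y=(1,\eta)$ and $\nu=(1-\eta^3,\eta^3)$, and let $\eta\to0$. Every $\mu\in\mathcal M(cU_*,cL_*)$ then has $1/\mu_1+\eta^2/\mu_2\ge(2-o(1))/c$.

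## 4 Polynomial Regression

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $dt$ be Lebesgue measure of total mass one, and let $I(t,r)$ be the arc of radius $r$ about $t$. A distribution $\nu$ on $\mathbb T$ is *$D$-doubling* if $\nu(I(t,2r))\le D\,\nu(I(t,r))$ for all $t$ and $r$. For $n\ge1$, let $\nu_n$ be the law of
$$(1,\cos t,\sin t,\dots,\cos nt,\sin nt),\qquad t\sim\nu.$$
Up to a constant factor, the density of $\nu$ at resolution $1/n$ is $w_n(t)=n\,\nu(I(t,1/n))$.

For $\zeta$ in the unit disk, let $\mathbb E_\zeta$ denote the average against the Poisson kernel $p_\zeta(t)=(1-|\zeta|^2)/|e^{it}-\zeta|^2$. Put
$$\|f\|_*=\sup_\zeta\mathbb E_\zeta|f-\mathbb E_\zeta f|,\qquad\Gamma_n=\exp\big(\tfrac12\|\log w_n\|_*\big).$$
The seminorm $\|\cdot\|_*$ is equivalent to the BMO seminorm, which is the largest mean absolute deviation over an arc [20, Chapter VI].

**Theorem 5.** *If $\nu$ is $D$-doubling, then for every $n\ge1$,*
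$$c\,\Gamma_n\le\kappa_2(\nu_n)\le\kappa(\nu_n)\le C\,\Gamma_n^2\log^2(e\Gamma_n),$$
*where $c,C>0$ depend only on $D$. In particular, the price is bounded in $n$ if and only if the functions $\log w_n$ are bounded in BMO.*

A density is of class $A_\infty$ if, on every arc, its arithmetic mean is at most a fixed constant times its geometric mean. Such densities are doubling [23, Chapter V]. They include $\prod_j|t-t_j|^{\alpha_j}$ for finitely many distinct $t_j$ and $\alpha_j>-1$, so they may vanish or blow up.

**Corollary 2.**

- *If $\nu$ has an $A_\infty$ density, then $\sup_n\kappa(\nu_n)<\infty$.*
- *For regression on $(1,x,\dots,x^n)$, with $x$ drawn from any fixed Beta distribution on $[-1,1]$, the price is bounded in $n$.*
- *There are a doubling $\nu$ and $c>0$ with $\kappa_2(\nu_n)\ge cn^c$ for all $n$.*

When $\nu$ is uniform, rescaling the coordinates turns $\nu_n$ into a stream of unit vectors with second moment matrix $I/d$. The uniform stream on the sphere has the same norms and second moments. The first has constant price, and the second has price $\Omega(d/\log d)$.

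## 5 Conclusion

Whether time must be traded for labels is decided by one property of the stream, its clipping constant. The trade-off costs at most a constant factor in classification and in polynomial regression under the usual densities. It is nearly linear in the dimension on the sphere.

These results have limits. We assume that $\nu$ is known, and Theorem 4 differs from the lower bound (1) by the noise and logarithmic factors inherited from [1]. Theorem 5 decides when the price is bounded, but fixes its size only between $\Gamma_n$ and roughly $\Gamma_n^2$. It does not cover non-doubling streams or several variables.

## A Proof of Theorem 1

We have $\|y\|^2_{A^{-1}}=\sup_\theta(2\langle y,\theta\rangle-\theta^\top A\theta)$, which is lower semicontinuous in $A$. The set $\mathcal A=\{A(\mu):\mu\in\mathcal M(U,L)\}$ is convex. It is compact by weak-$*$ compactness of the densities $d\mu/d\nu$.

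### A.1 Upper bounds

**Lemma 1.** *For every linear $F$ and $U,L>0$, there is $s\ge0$ with*
$$\max_{\mu\in\mathcal M(U,L)}\int|F|^2d\mu\ \ge\ U\|(|F|-s)_+\|_\nu^2+Ls^2.$$

*Proof.* If $L\ge U$, take $s=0$ and $\mu=U\nu$. Otherwise choose $s$ with $\nu(|F|>s)\le L/U\le\nu(|F|\ge s)$. Let $\mu\le U\nu$ have mass $L$, equal $U\nu$ on $\{|F|>s\}$, and vanish on $\{|F|<s\}$. Then $\int|F|^2d\mu=Ls^2+U\int(|F|^2-s^2)_+d\nu$, and $(|F|^2-s^2)_+\ge(|F|-s)_+^2$. ∎

By scaling, and by a limit when $s=0$, clipping with constants $(a,b)$ gives for each $s\ge0$ a linear $G$ with
$$\|F-G\|_\nu\le a\|(|F|-s)_+\|_\nu,\qquad\|G\|_\infty\le bs.\tag{2}$$

*Proof of Proposition 1.* Let $M_1=UA(\nu)/a^2$ and $M_2=LA(\lambda)/b^2$. Define their parallel sum $M$ by
$$\theta^\top M\theta=\min_{\theta'}\big[(\theta-\theta')^\top M_1(\theta-\theta')+\theta'^\top M_2\theta'\big].$$
Taking convex conjugates gives $\|y\|^2_{M^{-1}}=\|y\|^2_{M_1^{-1}}+\|y\|^2_{M_2^{-1}}$. So it suffices to find $A\in\mathcal A$ with $A\succeq M$.

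Suppose there is none. Then a symmetric matrix strictly separates $\mathcal A$ from $\{A:A\succeq M\}$. It must be positive semidefinite, so we may write it as $F^\top F$, and
$$\max_{\mu\in\mathcal M(U,L)}\int|F|^2d\mu<\operatorname{tr}(FMF^\top).$$
Take $s$ from Lemma 1 and $G$ from (2). Applying the definition of $M$ to each row of $F$,
$$\operatorname{tr}(FMF^\top)\le\frac U{a^2}\|F-G\|_\nu^2+\frac L{b^2}\|G\|_\infty^2\le U\|(|F|-s)_+\|_\nu^2+Ls^2.$$
This contradicts Lemma 1. For the last claim, take $\lambda$ optimal and $(U,L)=(a^2+b^2)(U_*,L_*)$. ∎

For a singleton $\{y\}$, let $c=\operatorname{clip}_1(\nu)$ and $(U,L)=2c^2(U_*,L_*)$. Fix $\theta$ and put $F=\langle\cdot,\theta\rangle$. Take $s$ from Lemma 1 and $G$ from the scalar form of (2). Then
$$\langle y,\theta\rangle\le\sqrt{U_*}\,\|F-G\|_\nu+\sqrt{L_*}\,\|G\|_\infty\le\max_{A\in\mathcal A}(\theta^\top A\theta)^{1/2}.$$
Thus $\sup_\theta\min_{A\in\mathcal A}(2\langle y,\theta\rangle-\theta^\top A\theta)\le1$. By the minimax theorem, $(U,L)$ is feasible.

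### A.2 Lower bounds

Fix a linear $F$ with rows $\theta_1,\dots,\theta_m$, and let $r=\|(|F|-1)_+\|_\nu$. If $r=0$, take $G=F$. Otherwise let $N$ be the norm on linear maps whose unit ball is
$$\{G+H:\ \|G\|_\infty\le1,\ \|H\|_\nu\le r\}.$$
We must show that $N(F)\le\sqrt{2\kappa}$, where $\kappa=\kappa(\nu)$.

Choose a linear functional $\varphi$ of dual norm one with $\varphi(F)=N(F)$. It pairs the $j$th row of a map with some vector $y_j$. Let $p$ and $q$ be its maxima over $\{\|G\|_\infty\le1\}$ and $\{\|H\|_\nu\le r\}$. Then $p,q>0$, $p+q=1$, and
$$\sum_j\|y_j\|^2_{A(\nu)^{-1}}=q^2/r^2.$$

By the Hahn–Banach and Riesz theorems, $\varphi(G)=p\int\langle G(x),u(x)\rangle\,d\lambda(x)$ for some $\lambda\in\triangle_{\mathcal X}$ and $|u|=1$. Hence $y_j=p\int u_j(x)\,x\,d\lambda$, and Cauchy–Schwarz gives
$$\sum_j\|y_j\|^2_{A(\lambda)^{-1}}\le p^2.$$

Put $\pi_j=\frac{r^2}q\|y_j\|^2_{A(\nu)^{-1}}+\frac1p\|y_j\|^2_{A(\lambda)^{-1}}$, so that $\sum_j\pi_j\le1$. The target set $\mathcal Y=\{y_j/\sqrt{\pi_j}:y_j\ne0\}$ has $U_*\le q/r^2$ and $L_*\le p$. So some $\mu\in\mathcal M(\kappa q/r^2,\kappa p)$ has $\rho_{\mathcal Y}(\mu)\le1$. Using $|F|\le1+(|F|-1)_+$,
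$$N(F)=\sum_j\langle y_j,\theta_j\rangle\le\sum_j\sqrt{\pi_j\,\theta_j^\top A(\mu)\theta_j}\le\Big(\int|F|^2d\mu\Big)^{1/2}\le\sqrt{\kappa p}+\sqrt{\kappa q}\le\sqrt{2\kappa}.$$
When $m=1$ the set $\mathcal Y$ is a singleton, so $\kappa_2(\nu)$ can replace $\kappa$. ∎

### A.3 Realizing target sets by instances

Let $y_0$ be a longest vector in $\mathcal Y$ and put $\theta_*=y_0/|y_0|^2$. Change signs so that $\langle y,\theta_*\rangle\in[0,1]$ for all $y\in\mathcal Y$. Put $y'=y+(1-\langle y,\theta_*\rangle)y_0$ and $\mathcal Y'=\{y':y\in\mathcal Y\}$.

The instance with arms $\{0\}\cup-\mathcal Y'$ has target set $\mathcal Y'$. Since $y_0'=y_0$, the triangle inequality gives $\frac14\rho_{\mathcal Y}\le\rho_{\mathcal Y'}\le4\rho_{\mathcal Y}$. Hence $\kappa(\nu,\mathcal Y)\le16\,\kappa(\nu,\mathcal Y')$.

## B Proof of Theorem 2

**Upper bound.** Given $F$, let $H=F/\max\{1,|F|\}$ on $\mathcal X$, and let $G$ be the $L^2(\nu)$ projection of $H$ onto the linear maps. Then $F-G$ is the projection of $F-H$, so $\|F-G\|_\nu\le\|(|F|-1)_+\|_\nu$.

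For a basis $S\subset\mathcal X$, let $G_S$ be the linear map that agrees with $H$ on $S$. By Jacobi's formula [15], $G$ is the average of the maps $G_S$ with weights proportional to $\det(S)^2\prod_{x\in S}\nu(x)$. Since $|H|\le1$, each $G_S$ has $\|G_S\|_\infty\le\chi$. So $\nu$ clips with constants $(1,\chi)$, and Proposition 1 applies.

**Lower bound.** Choose a basis $S$ and $y=\sum_{x\in S}\alpha_xx\in\mathcal X$ with $\|\alpha\|_1=\chi$. The target set $\{y\}$ has $L_*\le1$. Let $\nu_\eta$ mix the uniform distributions on $S$ and on $\mathcal X$ with weights $1-\eta$ and $\eta$.

As $\eta\to0$, both $U_*$ and $\kappa(\nu_\eta,\{y\})$ stay bounded. So the designs that attain the price are bounded, and each of their limit points $\mu$ is supported on $S$. By lower semicontinuity, $\sum_{x\in S}\alpha_x^2/\mu(x)\le1$. Cauchy–Schwarz then gives $\mu(S)\ge\chi^2$. Hence $\liminf_{\eta\to0}\kappa(\nu_\eta,\{y\})\ge\chi^2$. ∎

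## C Proof of Theorem 3

### C.1 Upper bound

Let $c=\operatorname{clip}_1(\nu)$. By Theorem 1, it suffices to show that $\operatorname{clip}(\nu)^2\le c^2\min\{d,4\log(2|\mathcal X|)\}$. For the first term, replace $\mathbb R^m$ by the range of $F$ and clip its at most $d$ coordinates separately.

For the second, let $H=F/\max\{1,|F|\}$ and let $g$ be a standard Gaussian vector in $\mathbb R^m$. Put $F_g=\langle g,F\rangle$ and $s_g=\max_x|\langle g,H(x)\rangle|$. Since $\mathbb E e^{\langle g,H(x)\rangle^2/4}\le\sqrt2$, we have $\mathbb Es_g^2\le4\log(2|\mathcal X|)$.

Let $G_g$ be the linear function closest to $F_g$ in $L^2(\nu)$ subject to $\|G_g\|_\infty\le cs_g$. It depends continuously on $g$. Scalar clipping gives
$$\|F_g-G_g\|_\nu\le c\|(|F_g|-s_g)_+\|_\nu\le c\|\langle g,F-H\rangle\|_\nu.$$
Put $G=\mathbb E[g\,G_g]$, and note that $F=\mathbb E[g\,F_g]$. Bessel's inequality $|\mathbb E[g\xi]|^2\le\mathbb E\xi^2$ now gives
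$$\|G\|_\infty^2\le c^2\,\mathbb Es_g^2,\qquad\|F-G\|_\nu^2\le c^2\|F-H\|_\nu^2=c^2\|(|F|-1)_+\|_\nu^2.$$

### C.2 The separating stream

**Construction.** Let $K=\{x:\|x\|_1\le\sqrt d\}$, with norm $\|\cdot\|_K$. By Kashin's theorem [19], there are an absolute constant $C_0$ and a subspace $E$ of dimension $d/2$ with $|x|\le C_0$ on $K\cap E$.

Choose subspaces $V_0\subset\dots\subset V_d$ with $\dim V_k=k$ and $V_{d/2}=E$. For $k\ge1$, let $\mathcal X_k$ be the vertex set of $K\cap V_k$. Each relatively open face of $K$ contains at most one of these vertices, so $|\mathcal X_k|\le3^d$. Let $b_k\in\mathcal X_k$ be a point of $K\cap V_k$ farthest from $V_{k-1}$. Put $\mathcal X=\bigcup_k\mathcal X_k$ and
$$\nu=\sum_{k=1}^d\eta^{2k}\Big(\delta_{b_k}+\eta\sum_{x\in\mathcal X_k}\delta_x\Big).$$
We need not normalize $\nu$, since scaling it leaves $U_*\nu$ unchanged. Below, $d$ is fixed and $\eta$ is small.

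Let $A_0=\sum_k\eta^{2k}b_kb_k^\top$. Each $x\in\mathcal X_k$ has $\|x\|^2_{A_0^{-1}}=O(\eta^{-2k})$, so $\eta^{2k+1}xx^\top\preceq O(\eta)A_0$. Hence $A_0\preceq A(\nu)\preceq2A_0$ for small $\eta$. We also require $\eta\le1/(100d^2)$.

**Two arms.** Let $y=\sum_kc_kb_k$, scaled so that $\|y\|_K=1$. Testing against a functional that norms $y$ gives $L_*\ge1$. Also $T:=\sum_kc_k^2\eta^{-2k}\le2U_*$.

Since $\sum_k|c_k|\ge1$, there is a largest $k$ with $|c_k|\ge1/d$. Then $\sum_{j>k}|c_j|\le1$, so $v=\sum_{j\le k}c_jb_j$ has $\|v\|_K\le2$. The choice of $b_k$ gives $|c_k|\le2$. Therefore $v-c_kb_k\in4(K\cap V_{k-1})$. This vector is zero if $k=1$, and otherwise it is a combination of points of $\mathcal X_{k-1}$ with coefficients of $\ell_1$ norm at most 4. Those points have weight at least $\eta^{2k-1}$.

Adding the terms $c_jb_j$ for $j\ge k$, we obtain $y=\sum_x\alpha_xx$ with $\|\alpha\|_1\le7$ and
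$$\sum_x\frac{\alpha_x^2}{\nu(x)}\le\big(\sqrt T+4\eta^{1/2-k}\big)^2\le(1+4d\sqrt\eta)^2\,T\le4U_*.$$
The design $\mu(x)=\min\{8U_*\nu(x),14|\alpha_x|\}$ has mass at most 98, and
$$\|y\|^2_{A(\mu)^{-1}}\le\sum_{\alpha_x\ne0}\frac{\alpha_x^2}{\mu(x)}\le\frac48+\frac7{14}=1.$$
So $\kappa_2(\nu)\le98$.

**Many arms.** Let $\mathcal Y$ be an orthonormal basis of $E$. It is the target set of $\mathcal Z=\{0\}\cup-\mathcal Y$ with $\theta_*=\sum_{y\in\mathcal Y}y$. The uniform design on the points $\sqrt d\,e_i$ has matrix $I$, so $L_*\le1$.

Here $U_*=O(\eta^{-d})$, while the points outside $E$ have weight $O(\eta^{d+2})$. The price is bounded in $\eta$ by Theorem 2. So, as $\eta\to0$, every limit point $\mu$ of the designs attaining the price is supported on $K\cap E$ and has $\rho_{\mathcal Y}(\mu)\le1$. This implies $y^\top A(\mu)y\ge1$ for each $y\in\mathcal Y$. Summing,
$$d/2\le\operatorname{tr}A(\mu)\le C_0^2\,\mu(\mathcal X).$$
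Thus $\kappa(\nu,\mathcal Y)\ge d/(4C_0^2)$ for small $\eta$. ∎

## D Proof of Theorem 4

We use [1, Proposition 1]. Given a finite set $\mathcal V$ and $N\ge4\log(2|\mathcal V|/\delta')$ draws under a rule $P$, its estimator satisfies, with probability at least $1-\delta'$,
$$\langle v,\hat\theta-\theta_*\rangle^2\le16(B^2+\sigma^2)\log(2|\mathcal V|/\delta')\,\|v\|^2_{A(NP\nu)^{-1}}\qquad\text{for all }v\in\mathcal V.$$
If the matrix is singular, we apply this on its range.

Condition on the earlier rounds, and take $\mathcal V=\mathcal Y_\ell$ and $\delta'=\delta/(4\ell^2)$. With probability at least $1-\delta/2$, every round $\ell$ estimates all differences in $\mathcal Z_\ell$ to within $2^{-\ell}$. Then $z_*$ is never removed, all gaps in $\mathcal Z_\ell$ are at most $4\cdot2^{-\ell}$, and there are at most $\bar\ell$ rounds.

On this event, the triangle inequality gives $\rho_{\mathcal Y_\ell}\le64\rho_{\mathcal Y}$. Hence $U_\ell\le64\kappa(\nu)U_*$ and $\mu_\ell(\mathcal X)\le64\kappa(\nu)L_*$.

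Given the past, the number of labels in round $\ell$ is binomial with mean at most $(16(B^2+\sigma^2)\mu_\ell(\mathcal X)+4)\xi_\ell+1$. It exceeds twice its mean plus $\xi_\ell$ with probability at most $e^{-\xi_\ell}$, and these probabilities sum to at most $\delta/2$.

Finally, $\langle y,\theta_*\rangle=1$ for $y\in\mathcal Y$, so $B^2U_*\ge B^2L_*\ge1$. This absorbs the additive terms, and summing over the rounds gives both bounds. ∎

## E Polynomial Regression

In the proof of Theorem 5, the symbols $\lesssim$ and $\asymp$ hide constants that depend only on $D$. Write $w=w_n$ and $\|f\|_w^2=\int|f|^2w\,dt$. Linear maps on the support of $\nu_n$ are the vector-valued trigonometric polynomials of degree at most $n$.

### E.1 Technical Lemmas

Let $\gamma=\log_2D$. Doubling gives $w(t')\le D(1+n|t-t'|)^\gamma w(t)$. Call a positive function $v$ *tame* if
$$v(t')\lesssim(1+n|t-t'|)^{\gamma+2}v(t)\qquad\text{for all }t,t'.$$
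Put $\omega(t)=n(1+n|t|)^{-\gamma-4}$. Then $\omega*v\lesssim v$ for tame $v$.

If $v\ge0$ satisfies $v(t')\lesssim v(t)$ for $|t-t'|\le1/n$, Fubini's theorem gives
$$\int v\,d\nu\lesssim\int vw\,dt.\tag{3}$$
For $\phi\ge0$, this applies to $v=(\omega*\phi)^2$. Also $(\omega*\phi)^2\lesssim\omega*\phi^2$ by Cauchy–Schwarz, and $w$ is tame. Hence
$$\|\omega*\phi\|_\nu\lesssim\|\omega*\phi\|_w\lesssim\|\phi\|_w.\tag{4}$$

For a fixed $\psi\in C_c^\infty(\mathbb R)$, let $k_\psi(t)=\sum_j\psi(j/n)e^{ijt}$. Poisson summation gives $|k_\psi|\lesssim\omega$. Choosing $\psi(x)=x$ on $[-1,1]$ shows that $|F'|\lesssim n\,\omega*|F|$ whenever $F$ has degree at most $n$.

The next lemma is a thresholded form of an inequality from [14].

**Lemma 2.** *If $F$ has degree at most $n$ and $s\ge0$, then $\|(|F|-2s)_+\|_w\lesssim\|(|F|-s)_+\|_\nu$.*

*Proof.* Split $\mathbb T$ into $Nn$ equal arcs. For $t,t'$ in the same arc, the derivative bound gives
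$$|F(t)|\le|F(t')|+T|F|(t),\qquad T\phi:=\tfrac{C_1}N\,\omega*\phi,$$
where $C_1$ depends only on $D$. By (4), we can fix $N$, depending only on $D$, so that $T$ has norm at most $\frac12$ on both $L^\infty$ and $L^2(w)$.

Let $Q$ replace a function by its $\nu$-average on each arc. Averaging over $t'$ and using $T1\le\frac12$,
$$(|F|-2s)_+\le Q(|F|-s)_++T(|F|-2s)_+.$$
Thus $\|(|F|-2s)_+\|_w\le2\|Q(|F|-s)_+\|_w$. Doubling gives $\int_Jw\,dt\lesssim\nu(J)$ for each of the arcs $J$, so Jensen's inequality finishes the proof. ∎

**Lemma 3.** *For tame $v$, there is an algebraic polynomial $h$ of degree at most $n$, with no zeros in the closed unit disk, such that $|h(e^{it})|^2\asymp v(t)$.*

*Proof.* Take $\psi$ supported in $[-\frac12,\frac12]$ and equal to 1 on $[-\frac14,\frac14]$. Since $\int|k_\psi|^2dt\gtrsim n$, the kernel $J=|k_\psi|^2/\int|k_\psi|^2dt$ satisfies $0\le J\lesssim\omega$. It has degree at most $n$ and integral one.

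Therefore $J*v\lesssim v$. Since $1/v$ is also tame, $1\le(J*v)(J*v^{-1})\lesssim(J*v)/v$. Now apply the Fejér–Riesz factorization to the positive trigonometric polynomial $J*v$. ∎

We also use two classical theorems, whose constants are absolute.

- **Coifman–Rochberg** [21]. If $f\in L^1(\mathbb T)$ is nonzero, its Hardy–Littlewood maximal function satisfies $\|\log\mathsf Mf\|_*\le C$.
- **Carleson's corona theorem**, with the bound of Tolokonnikov and Uchiyama (see [22]). Suppose $f_1,f_2\in H^\infty$ satisfy $\varepsilon\le\max\{|f_1|,|f_2|\}\le1$ on the disk. Then $f_1g_1+f_2g_2=1$ for some $g_1,g_2\in H^\infty$ with $\|g_i\|_\infty\le C\varepsilon^{-2}\log(e/\varepsilon)$.

### E.2 Proof of Theorem 5, upper bound

Put $R=\Gamma_n\log(e\Gamma_n)$. By Theorem 1, it suffices to show that $\operatorname{clip}(\nu_n)\lesssim R$. Fix an $\mathbb R^m$-valued $F$ of degree at most $n$. Put $r=\|(|F|-1)_+\|_\nu$ and $\phi=(|F|-2)_+$. If $\phi=0$, take $G=F$.

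**A majorant.** Otherwise let $u=w^{-1/2}\,\mathsf M(\phi w^{1/2})$. This function is bounded above and away from zero, and $|F|\le2+u$ almost everywhere. The $L^2$ maximal inequality, Lemma 2 and the Coifman–Rochberg theorem give
$$\|u\|_w\lesssim\|\phi\|_w\lesssim r,\qquad\|\log u\|_*\le\log\Gamma_n+C.$$

**An analytic cut-off.** Let $f_1$ and $f_2$ be the outer functions with boundary moduli $\min\{1,1/u\}$ and $\min\{1,u\}$. Then
$$\log|f_1(\zeta)|=-\mathbb E_\zeta(\log u)_+,\qquad\log|f_2(\zeta)|=-\mathbb E_\zeta(\log u)_-.$$
If $\mathbb E_\zeta\log u\le0$, then
$$\mathbb E_\zeta(\log u)_+\le\mathbb E_\zeta(\log u-\mathbb E_\zeta\log u)_+\le\tfrac12\|\log u\|_*.$$
Otherwise the same bound holds for the negative part. So $\max\{|f_1|,|f_2|\}\gtrsim\Gamma_n^{-1/2}$ on the disk.

The corona theorem now gives $\Phi=f_1g_1\in H^\infty$ with $|\Phi|\lesssim R\min\{1,1/u\}$ and $|1-\Phi|\lesssim R\min\{1,u\}$ on $\mathbb T$. Consequently, almost everywhere,
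$$|\Phi F|\lesssim R,\qquad|(1-\Phi)F|\lesssim Ru.\tag{5}$$

**Restoring the degree.** Choose smooth $\psi_-$ and $\psi_+$, supported in $(-2,1)$ and $(-1,2)$ respectively, whose sum is 1 on $[-1,1]$. Define
$$G=\operatorname{Re}\big[k_{\psi_-}*(\Phi F)+k_{\psi_+}*(\bar\Phi F)\big].$$
The function $\Phi F$ has no frequency below $-n$, and $k_{\psi_-}$ removes those above $n$. Likewise $\bar\Phi F$ has no frequency above $n$, and $k_{\psi_+}$ removes those below $-n$. So $G$ has degree at most $n$.

Since $F=k_{\psi_-}*F+k_{\psi_+}*F$, the bounds (5) give $\|G\|_\infty\lesssim R$ and $|F-G|\lesssim R\,\omega*u$ everywhere. By (4),
$$\|F-G\|_\nu\lesssim R\|u\|_w\lesssim Rr.\qquad∎$$

### E.3 Proof of Theorem 5, lower bound

Write $\kappa_2=\kappa_2(\nu_n)$ and $\operatorname{osc}_\zeta f=\mathbb E_\zeta|f-\mathbb E_\zeta f|$. We show that $\exp(\frac12\operatorname{osc}_\zeta\log w)\lesssim\kappa_2$ for every $\zeta=(1-\eta)e^{it_0}$ in the disk.

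First suppose $\eta<1/n$. Then
$$|\log w(t)-\log w(t_0)|\lesssim1+\log(1+|t-t_0|/\eta),\qquad p_\zeta(t)\lesssim\frac{\eta}{(\eta+|t-t_0|)^2}.$$
So $\operatorname{osc}_\zeta\log w\lesssim1$, and the claim follows from $\kappa_2\ge1$.

Now suppose $\eta\ge1/n$, so that $p_\zeta(t')\le(1+n|t-t'|)^2p_\zeta(t)$. Put $v=p_\zeta/(qw)$, with the constant $q$ chosen so that $\mathbb E_\zeta\log v=0$. Both $v$ and $1+v$ are tame, and (3) gives $\int v\,d\nu\lesssim1/q$.

**The targets.** For a complex trigonometric polynomial $f$ of degree at most $n$, the function $e^{int}f(t)$ is an algebraic polynomial in $e^{it}$. Let $\varphi(f)$ be the value of that polynomial at $\zeta$. Then $|\varphi(f)|^2\le\mathbb E_\zeta|f|^2$. Moreover, subharmonicity, Jensen's inequality and Lemma 2 with $s=0$ give
$$|\varphi(f)|^2\le\exp\mathbb E_\zeta\log(|f|^2/v)\le\mathbb E_\zeta(|f|^2/v)=q\|f\|_w^2\lesssim q\|f\|_\nu^2.$$

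On real polynomials, the real and imaginary parts of $\varphi$ are linear functionals. Each of them that is nonzero defines a singleton target set with $L_*\le1$ and $U_*\lesssim q$. Add the designs that attain their prices. The result is a measure $\mu$ on $\mathbb T$ with
$$\mu\lesssim\kappa_2q\,\nu,\qquad\mu(\mathbb T)\le2\kappa_2,\qquad|\varphi(f)|^2\le\int f^2d\mu\quad\text{for real }f.$$
It follows that $|\varphi(f)|^2\le2\int|f|^2d\mu$ for complex $f$.

**The test polynomial.** Apply Lemma 3 to $1+v$, and put $f=e^{-int}h(e^{it})$. On the one hand,
$$|\varphi(f)|^2\lesssim\int(1+v)\,d\mu\lesssim\kappa_2.$$
On the other hand, $h$ has no zeros in the closed disk and $\mathbb E_\zeta\log v=0$, so
$$|\varphi(f)|^2=|h(\zeta)|^2=\exp\mathbb E_\zeta\log|h|^2\gtrsim\exp\mathbb E_\zeta(\log v)_+=\exp\big(\tfrac12\operatorname{osc}_\zeta\log v\big).$$

It remains to compare $\log v$ with $\log w$. Up to an additive constant, $\log p_\zeta$ equals $-2\log|1-\bar\zeta e^{it}|$. This is the real part of a bounded analytic function whose imaginary part is at most $\pi$ in absolute value. The two parts have equal variance under $\mathbb E_\zeta$, so $\operatorname{osc}_\zeta\log p_\zeta\le\pi$. Hence $\operatorname{osc}_\zeta\log v\ge\operatorname{osc}_\zeta\log w-\pi$. ∎

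### E.4 Proof of Corollary 2

**$A_\infty$ densities.** The function $w_n$ is a constant multiple of an average of translates of the density. The geometric mean over an arc is a concave functional, so $w_n$ satisfies the $A_\infty$ inequality with the same constant $C_0$ as the density. Let $f=\log w_n$, with mean $f_I$ on an arc $I$. Then
$$\operatorname{avg}_I|f-f_I|=2\operatorname{avg}_I(f-f_I)_+\le2\operatorname{avg}_Ie^{f-f_I}\le2C_0.$$
So Theorem 5 bounds the price uniformly in $n$.

**Beta distributions.** Substitute $x=\cos t$. The density $(1-x)^\alpha(1+x)^{\alpha'}$, with $\alpha,\alpha'>-1$, becomes proportional to the even $A_\infty$ density $|\sin(t/2)|^{2\alpha+1}|\cos(t/2)|^{2\alpha'+1}$. Polynomials in $x$ become even trigonometric polynomials of the same degree. For even $F$, replacing $G$ by its even part preserves both inequalities in Definition 2. So the clipping constant is bounded in $n$, and Theorem 1 applies.

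**A doubling stream with a large price.** Let $\Pi_m(t)=\prod_{j=0}^{m-1}(1+\frac12\cos3^jt)$, and let $\varrho$ be the Riesz product, the weak limit of $\Pi_m\,dt$. We have $\varrho=\Pi_m\varrho_m$, where $\varrho_m$ is a probability measure of period $2\pi3^{-m}$. Also $|(\log\Pi_m)'|\le3^m$ and $\Pi_{m+1}\asymp\Pi_m$. Hence
$$\varrho(I(t,r))\asymp r\,\Pi_m(t)\qquad\text{for }r\asymp3^{-m},$$
with absolute constants.

Let $\nu$ be the normalization of the measure that equals $\varrho$ on $\{|t|\le\pi/2\}$ and $dt$ elsewhere. Since $\Pi_m(\pm\pi/2)=1$, the two pieces are comparable at every scale where they meet. So for $r\asymp3^{-m}$, the ratio $\nu(I(t,r))/r$ is comparable to $\Pi_m(t)$ when $|t|\le\pi/2$, and to 1 otherwise. In particular, $\nu$ is doubling.

As $j\to\infty$, the mean of $\log(1+\frac12\cos3^jt)$ over $\{|t|\le\pi/2\}$ tends to $\int\log(1+\frac12\cos t)\,dt<0$. So the means of $\log w_n$ over the two half circles differ by at least $c\log n-C$. Taking $\zeta=0$ gives $\Gamma_n\gtrsim n^{c/4}$, and Theorem 5 completes the proof. ∎
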